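# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS MULTI-COORDINATION ON BLOCK-ANGULAR BARRIER PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meyer and Zakeri proved that every limit point of their asynchronous multi-coordination method is a KKT point, for a convex, essentially smooth barrier objective on a bounded product of polyhedra. We give a short proof under their hypotheses. It consists of one estimate for the line search and one comparison with a fixed feasible point. It needs no thinning of sequences and no sensitivity theory for linear programs. The same argument proves their theorem on single-variable multi-coordination with bounded iterates.

## 1. Introduction

This paper concerns the barrier problem BP associated with a block-angular program:

$$\begin{array}{ll}
\text{minimize} & f(x)=c(x)+\tau\rho(d-D(x))\\
\text{subject to} & A_{[k]}x_{[k]}=b_{[k]},\qquad k=1,\dots,K,\\
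& \mathbf 0\le x\le u .
\end{array}\tag{1.1}$$

Here $x_{[k]}$ is the $k$th block of variables, $c$ and $D$ are convex and continuously differentiable, $\tau>0$, and $\rho$ is a barrier function for the coupling constraints $D(x)\le d$. Write $\mathcal B$ for the polyhedron defined by the constraints in (1.1), and put $S=\{x\mid D(x)<d\}$. Gradients are row vectors.

Meyer and Zakeri [8] assume that $f$ is convex and essentially smooth. We need only the following consequence of their setting.

**(F)** The function $f$ is continuously differentiable on the open set $S$, equals $+\infty$ outside $S$, and tends to $+\infty$ at every boundary point of $S$.

The last two properties are the usual meaning of a barrier [7]. The first holds because essential smoothness includes differentiability on $S$, and a differentiable convex function on an open convex set is continuously differentiable [12, Corollary 25.5.1]. By (F), every set $\{x\mid f(x)\le\ell\}$ with $\ell$ finite is closed and contained in $S$.

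The main result of [8], Theorem 2 there, is the convergence of an asynchronous method for BP when $\mathcal B$ is bounded. We review earlier proofs in section 2 and prove this result in section 3. Section 4 treats the single-variable method, which is the subject of Theorem 1 of [8].

## 2. Review of Earlier Convergence Proofs

Multi-coordination grew out of the barrier decomposition method of Schultz and Meyer (see [13]). The proof in [8] uses five lemmas and a division of the iterations into subsequences according to their stepsizes. It also invokes two outside results: a continuity theorem for the optimal value of a linear program, and a lemma on the sufficiency of search directions. Our numbering and comparisons refer to the report [8]. We have not consulted the later journal article [9].

Other block descent methods with line searches were analyzed by Patriksson [11] and by Cassioli, Di Lorenzo and Sciandrone [6]. The theorems of Bonettini, Prato and Rebegoldi [4] and of Yang et al. [14] require subproblems with unique solutions, which linear subproblems need not have. Beck, Pauwels and Sabach [2] and Braun et al. [5] allow linear subproblems and obtain rates, but assume a Lipschitz gradient. We know of no general theorem that covers the method of [8] as it stands.

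The ingredients of our proof are classical.

- Lemma 3.1 is the uniform form of Armijo's argument [1], in the manner of Ortega and Rheinboldt [10, Chapter 14].
- Testing a linear subproblem against a fixed feasible point is standard for the conditional gradient method [3, section 2.2].
- From [8] we keep two ideas: the quadratic term in the line search forces the steps to zero, and the coordinator can be tested against a small feasible weight vector.

Our contribution is an arrangement of these steps that makes the five lemmas and both outside results unnecessary. The main change is to eliminate the subproblem solutions *before* comparing different iterations. What remains to be compared is an explicit continuous function of $x$.

## 3. Asynchronous Multi-Coordination

### 3.1. Description of the Method

A decoupled resource allocation assigns to each $x\in\mathcal B$ a box $\mathcal R(x)=\{z\mid \mathbf 0\le z\le\overline{\mathcal R}(x)\}$, where $x\le\overline{\mathcal R}(x)\le u$. It has the following property.

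**(R)** For each $z\in\mathcal B$ and each bounded sequence $\{x^t\}\subseteq\mathcal B$, there is $\theta\in(0,1]$ such that $x^t+\theta(z-x^t)\in\mathcal R(x^t)$ for all large $t$.

Since $\mathcal R(x^t)$ is convex and contains $x^t$, this is equivalent to the lim inf condition in [8, section 2].

At iteration $t$, each of $P$ processors is given a group of blocks $\Gamma_p^t$. A block is *active* if it lies in one of these groups. We assume:

**(G)** There is an $n$ such that each block is active at least once in any $n$ consecutive iterations.

The cyclic batches of [8] satisfy (G) with $n=\lceil K/P\rceil$.

Fix $\gamma_1,\gamma_2\in(0,1)$. Let $H^t$ be symmetric positive definite matrices with $w'H^tw\le\beta\|w\|^2$ for all $w$ and $t$. Iteration $t$ has four steps.

**1. Subproblems.** For each active block $k$, let $y^t_{[k]}$ solve

$$\begin{array}{ll}\text{minimize}&\nabla f(x^t)_{[k]}(y_{[k]}-x^t_{[k]})\\ \text{subject to}& A_{[k]}y_{[k]}=b_{[k]},\quad \mathbf 0\le y_{[k]}\le\overline{\mathcal R}(x^t)_{[k]}.\end{array}\tag{3.1}$$

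Let column $k$ of the matrix $Y^t$ equal $y^t_{[k]}-x^t_{[k]}$ in block $k$ and zero elsewhere. The columns of inactive blocks play no role and may be set to zero.

**2. Coordinators.** On each processor $p$, let $\hat w^t_p\in\mathbb R^K$ solve

$$\begin{array}{ll}\text{minimize}&\nabla f(x^t)Y^tw+w'H^tw\\ \text{subject to}& w_k=0\ \ (k\notin\Gamma^t_p),\quad \mathbf 0\le x^t+Y^tw\le u,\end{array}\tag{3.2}$$

and put $v^t_p=Y^t\hat w^t_p$.

**3. Stabilization.** If $\nabla f(x^t)v^t_p\ge0$, set $\alpha^t_p=0$. Otherwise let $\alpha^t_p$ be the first $\alpha$ in the list $1,\gamma_2,\gamma_2^2,\dots$ for which

$$f(x+\alpha v)-f(x)\le\gamma_1\left[\alpha\nabla f(x)v-\|\alpha v\|^2\right]\tag{3.3}$$

holds with $x=x^t$ and $v=v^t_p$.

**4. Selection.** Among the candidates $x^t+\alpha^t_pv^t_p$, take as $x^{t+1}$ one with the smallest value of $f$.

For $x^t\in\mathcal B\cap S$, both (3.1) and (3.2) have solutions. The first has a nonempty compact feasible set, and the second is a feasible positive definite quadratic program. A move along a column of $Y^t$ preserves the equality constraints, so $x^t+v^t_p\in\mathcal B$.

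*Remark.* The method needs a gradient at every iterate. A feasible starting point therefore means a point of $\mathcal B\cap S$. For the same reason, the barrier property cannot be replaced by essential smoothness alone. Take $f(x)=-4x-\sqrt{1-x}$, $\mathcal B=\mathcal R(x)=[0,1]$, $H^0=1$, $\gamma_1=1/2$ and $x^0=0$. Then $x^1=1$, where $f$ has no gradient.

### 3.2. Lemma

One trial stepsize works for all bounded directions whose slope is at most $-\varepsilon$.

**LEMMA 3.1.** *Assume (F). Let $C\subset S$ be compact, $M\ge0$ and $\varepsilon>0$. There is $a\in\{1,\gamma_2,\gamma_2^2,\dots\}$ such that (3.3) holds with $\alpha=a$ whenever $x\in C$, $\|v\|\le M$ and $\nabla f(x)v\le-\varepsilon$.*

*Proof.* Choose $r>0$ so that the compact set $C_r$ of points within distance $r$ of $C$ lies in $S$. If $\alpha>0$ and $\alpha M\le r$, the mean value theorem gives $f(x+\alpha v)-f(x)=\alpha\nabla f(\xi)v$ with $\|\xi-x\|\le\alpha M$. After division by $\alpha$, (3.3) reads

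$$\big(\nabla f(\xi)-\nabla f(x)\big)v+\gamma_1\alpha\|v\|^2\le-(1-\gamma_1)\nabla f(x)v .$$

The right side is at least $(1-\gamma_1)\varepsilon$. The left side tends to $0$ with $\alpha$, uniformly in $x$ and $v$, because $\nabla f$ is uniformly continuous on $C_r$. So any sufficiently high power of $\gamma_2$ will do. □

### 3.3. Convergence Theorem

**THEOREM 1** (Meyer and Zakeri [8, Theorem 2]). *Suppose that*

1. *(F), (R) and (G) hold, and $\mathcal B$ is bounded;*
2. *the method of section 3.1 is started at $x^0\in\mathcal B\cap S$.*

*Then*

1. *every stabilization step ends after finitely many trials, with $\alpha^t_p\in[0,1]$;*
2. *the values $f(x^t)$ decrease to a finite limit, and every limit point of $\{x^t\}$ is a KKT point of BP.*

*Proof.* The set $C=\{x\in\mathcal B\mid f(x)\le f(x^0)\}$ is a compact subset of $S$. We use Lemma 3.1 with this $C$ and with $M$ the diameter of $\mathcal B$.

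*Descent.* Let $x^t\in C$. Since $x^t+v^t_p\in\mathcal B$, we have $\|v^t_p\|\le M$. If $\nabla f(x^t)v^t_p<0$, the lemma with $\varepsilon=-\nabla f(x^t)v^t_p$ shows that stabilization ends. Each candidate lies in $\mathcal B$ and has value at most $f(x^t)$, so $x^{t+1}\in C$. By induction all iterates lie in $C$, and $f(x^t)$ decreases to a finite limit.

Because the best candidate is selected, (3.3) gives

$$f(x^t)-f(x^{t+1})\ \ge\ \gamma_1\alpha^t_p\,|\nabla f(x^t)v^t_p|+\gamma_1\|\alpha^t_pv^t_p\|^2\qquad\text{for every }p.\tag{3.4}$$

The left side tends to $0$. Taking $p$ to be the selected processor, we get $x^{t+1}-x^t\to\mathbf 0$.

Put $s^t=\min_p\nabla f(x^t)v^t_p$. Fix $\varepsilon>0$ and take $a$ from the lemma. If $s^t\le-\varepsilon$, a processor attaining the minimum has $\alpha^t_p\ge a$, so $f$ falls by at least $\gamma_1a\varepsilon$. This can happen only finitely often. Hence

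$$\liminf_{t\to\infty}s^t\ge0.\tag{3.5}$$

*Comparison with a fixed point.* Fix $z\in\mathcal B$, take $\theta$ from (R), and define

$$h_k(x)=\nabla f(x)_{[k]}(z_{[k]}-x_{[k]}).$$

Let $\lambda\in(0,1]$, let $t$ be large, and let $k\in\Gamma^t_p$. With $e_k$ the $k$th unit vector, $\lambda e_k$ is feasible for (3.2). By (R), $x^t_{[k]}+\theta(z_{[k]}-x^t_{[k]})$ is feasible for (3.1). Optimality in these two problems, together with $0\le w'H^tw\le\beta\|w\|^2$, gives

$$s^t\ \le\ \nabla f(x^t)v^t_p\ \le\ \lambda\nabla f(x^t)_{[k]}(y^t_{[k]}-x^t_{[k]})+\beta\lambda^2\ \le\ \lambda\theta\,h_k(x^t)+\beta\lambda^2.\tag{3.6}$$

*Passage to the limit.* Fix $k$. For any $t\ge n$, let $\eta(t)\le t$ be the last iteration at which $k$ was active. By (G), $t-\eta(t)<n$, so $x^t-x^{\eta(t)}\to\mathbf 0$. Since $h_k$ is uniformly continuous on $C$, (3.5) and (3.6) yield

$$\liminf_{t\to\infty}h_k(x^t)=\liminf_{t\to\infty}h_k(x^{\eta(t)})\ge-\beta\lambda/\theta .$$

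Let $\lambda\downarrow0$ and sum over $k$ to obtain

$$\liminf_{t\to\infty}\nabla f(x^t)(z-x^t)\ge0\qquad\text{for every }z\in\mathcal B.\tag{3.7}$$

Any limit point $\tilde x$ lies in $C$, where $\nabla f$ is continuous. Therefore $\nabla f(\tilde x)(z-\tilde x)\ge0$ for all $z\in\mathcal B$. Thus $\tilde x$ solves the linear program $\min_{z\in\mathcal B}\nabla f(\tilde x)z$, whose KKT conditions at $\tilde x$ are those of BP. □

The alternative $f(x^t)\to-\infty$ in the statement in [8] therefore never occurs. When $f$ is convex, as in [8], KKT points are minimizers, and so $f(x^t)\to\min_{\mathcal B}f$.

### 3.4. Comparison

Table 3.1 shows what becomes of each part of the original proof.

| Part of the proof in [8] | Replacement |
|---|---|
| A termination argument, then separate treatment of zero, vanishing and nonvanishing stepsizes | Lemma 3.1 |
| Lemmas 5.1, 5.2 and 5.5, relating the processor with the best value in (3.2) to the others | None needed, since (3.4) holds for every processor |
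| Lemma 5.3 and the first half of Lemma 5.4, with convergent subsequences of $x^t$, $y^t$, $Y^t$ and $H^t$ | The test vector $\lambda e_k$ in (3.6) |
| The sufficiency of search directions lemma | The last inequality in (3.6) |
| The second half of Lemma 5.4, with the continuity theorem for linear programs | Continuity of $h_k$ |

TABLE 3.1. *The two proofs compared*

The last row also separates our proof from later analyses of cyclic methods. To pass from one iteration to a nearby one, [4] uses continuity of the subproblem solution and an induction over the blocks. For the same purpose, [2, Lemma 3.2] proves a Lipschitz property of the subproblem value. We need no such result, because $h_k$ does not involve the subproblem.

## 4. Single-Variable Multi-Coordination

In the stabilized single-variable method of [8, section 4], every block is active at every iteration and has its own processor. Step 2 is omitted, and $v^t_k$ is column $k$ of $Y^t$. The term $\|\alpha v\|^2$ is dropped from (3.3).

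**THEOREM 2** (Meyer and Zakeri [8, Theorem 1]). *Suppose that*

1. *(F) and (R) hold, and $x^0\in\mathcal B\cap S$;*
2. *as in [8, section 2], the union of the boxes $\mathcal R(x)$ along any bounded sequence in $\mathcal B$ is bounded;*
3. *the iterates of the single-variable method are bounded.*

*Then every stabilization step ends after finitely many trials, all iterates lie in $\mathcal B\cap S$, and every limit point is a KKT point of BP.*

*Proof.* Dropping the quadratic term weakens (3.3), so Lemma 3.1 still applies. With $C=\{x^t\}$ it gives termination. Since $x^t+v^t_k\in\mathcal B$ and $f$ does not increase, the iterates stay in $\mathcal B\cap\{x\mid f(x)\le f(x^0)\}$.

Now let $C$ be the closure of the set of iterates, a compact subset of $\mathcal B\cap S$. By hypotheses 2 and 3, some $M$ bounds all $\|v^t_k\|$. The proof of (3.5) did not use the quadratic term in (3.4), so (3.5) holds for $s^t=\min_k\nabla f(x^t)v^t_k$.

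For fixed $z\in\mathcal B$, optimality in (3.1) gives $s^t\le\theta h_k(x^t)$ for every $k$ and all large $t$. Summing over $k$ gives (3.7), and the conclusion follows as before. □

## 5. Conclusion

Both convergence theorems of Meyer and Zakeri follow from a uniform stepsize estimate and a comparison with a fixed feasible point. Once (F) is known, the proofs use neither convexity of $f$, nor continuity of $\overline{\mathcal R}$, nor the ordering $\gamma_1<\gamma_2$, all of which are assumed in [8].
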